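# A One-Potential Proof of the Regret Bounds for Portfolio Selection with a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online portfolio selection with a cardinality constraint*, an investor holds at most $k$ of $d$ assets in each round and competes with the best fixed portfolio of that kind. Ito et al. (2018) gave an efficient algorithm with regret $O(\sqrt{TNk\log T})$ under bandit feedback, where $N$ is the number of permitted supports. Their proof couples a bandit algorithm with $N$ second-order convex learners. We obtain the theorem from a tangent line to the logarithm and a single exponential-weights potential. The argument is self-contained, improves the bound to $O(\sqrt{TN\log((k+1)\min\{N,T\})})$, and yields an algorithm using $O(k+\log N)$ operations per round. We also treat full feedback and give short proofs of the three accompanying lower bounds.

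## 1 Introduction

Online portfolio selection asks how to rebalance wealth so as to keep up with the best constant portfolio in hindsight [6]. Ito et al. [11] introduced a version in which only certain combinations of assets may be held.

The model is specified by a horizon $T\ge2$ and a family $\mathcal S\subseteq2^{[d]}$. Put $N=|\mathcal S|$ and $k=\max_{S\in\mathcal S}|S|\ge1$. The cardinality constraint is the family $\mathcal S_k$ of all $k$-element sets. Let $\Delta^S$ consist of the nonnegative vectors supported in $S$ whose entries sum to at most one. In round $t$ the learner picks $S_t\in\mathcal S$ and $\mathbf x_t\in\Delta^{S_t}$, and its wealth is multiplied by $1+\mathbf r_t^\top\mathbf x_t$. It then sees all of $\mathbf r_t$ (*full feedback*) or only the entries in $S_t$ (*bandit feedback*). Its regret is

$$R_T=\max_{S\in\mathcal S,\ \mathbf x\in\Delta^S}\sum_{t=1}^Tf_t(\mathbf x)-\sum_{t=1}^Tf_t(\mathbf x_t),\qquad f_t(\mathbf x)=\log(1+\mathbf r_t^\top\mathbf x).$$

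As in the analysis of [11], the returns do not depend on the learner's coins, and they lie in a fixed interval $[C_1,C_2]$ with $C_1>-1$. Enlarging the interval if necessary, we assume that it contains $0$ and has positive length. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it.

We take the main theorem of [11] to be its Theorem 3: for every $\mathcal S$, an efficient bandit algorithm attains expected regret $O(\sqrt{TNk\log T})$, up to additive terms of lower order in $T$. The original proof has two levels. Exp3 selects a support, and a separate follow-the-approximate-leader (FTAL) learner selects the portfolio on each support. This requires a curvature inequality, estimators of gradients and of curvature matrices, a log-determinant bound, and forced exploration to keep every FTAL learner informed.

We prove the same guarantee with a different algorithm, which has only one level. It keeps one distribution on *pairs* (support, asset). The marginal selects the support, and the conditional distribution is the portfolio. The probability of a support then cancels its importance weight in the potential argument, so none of the four devices above is needed.

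- Theorem 3 gives the main theorem for every $\mathcal S$, with a smaller regret bound and running time. Its whole proof is Appendices B and D, which invoke no earlier regret bound.
- Theorems 2, 4, 6 and 7 recover the other results for cardinality constraints. They are numbered as in [11] and summarized in Tables 1 and 2.

Table 1: Full feedback, $\mathcal S=\mathcal S_k$, $k<d$, $T$ large.

| | Upper bound | Lower bound |
|---|---|---|
| Ito et al. | $O(\sqrt{T\log N})$ | $\Omega(\sqrt{T\log(d/k)})$ for $d\ge17k$ |
| This paper | $O(\sqrt{T\log N})$ | $\Omega(\sqrt{T\log(d/k)})$ for $d\ge2k$ |

Table 2: Bandit feedback, $\mathcal S=\mathcal S_k$, $k<d$, $T$ large.

| | Upper bound | Lower bound |
|---|---|---|
| Ito et al. | $O(\sqrt{TNk\log T})$ | $\Omega(\sqrt{T(d/(Ck^3))^k})$ |
| This paper | $O(\sqrt{TN\log N})$ | $\Omega(\sqrt{T(d/(Ck))^k})$ |

## 2 Related work

Logarithmic regret for unconstrained portfolios is due to Cover [6], and the FTAL method used in [11] is due to Hazan et al. [9]. Our update is closer to the exponentiated-gradient portfolio of Helmbold et al. [10]. Replacing a concave reward by its tangent is the standard gradient trick [12]. We know of no proof of the constrained bandit theorem other than that of [11]. For the related problem of online sparse regression, Cao et al. [4] recently obtained $O(\sqrt{NT}\log T)$ regret.

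Our pairs behave like bandit arms arranged in groups, where a pull reveals a whole group. Chen et al. [5] determined the minimax regret of that model. The estimator and second-moment calculation we use are those of Exp3-SET [1], a descendant of Exp3 [2], on a disjoint union of cliques. These ingredients are all known. Our contribution to the upper bound is the reduction to pairs. It works because we retain the *intercept* of each tangent, which can be discarded on a single simplex but here makes different supports comparable.

The two statistical lower bounds use the random markets of [11] with shorter analyses, and the change of measure in Theorem 7 is that of [2]. The hardness proof starts from 3-dimensional matching, as in [11], and is in the spirit of the set-cover reduction of Foster et al. [8].

## 3 Upper bounds

### 3.1 Notation and the common update

Treat cash as asset $0$, with $r_{t0}=0$ and $x_0=1-\sum_{i=1}^dx_i$. Then $\Delta^S$ is the set of probability vectors on $S\cup\{0\}$. Let $(S^*,\mathbf x^*)$ attain the maximum in $R_T$, and set

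$$L=\frac{C_2-C_1}{1+C_1},\qquad c=L+\log(1+C_1),\qquad\Lambda=\log((k+1)N).$$

Each pair $(S,i)$ with $S\in\mathcal S$ and $i\in S\cup\{0\}$ has a weight, initially $w_1(S,i)=1/(|S|+1)$. Let $W_t$ be the total weight and $q_t=w_t/W_t$. Define

$$p_t^S=\sum_iq_t(S,i),\qquad x_{ti}^S=\frac{q_t(S,i)}{p_t^S}.\tag{1}$$

The learner draws $S_t$ from $p_t$ and plays $\mathbf x_t=\mathbf x_t^{S_t}$. The loss of a pair is $c$ minus the tangent to $f_t$ at $\mathbf x_t^S$, evaluated at vertex $i$:

$$\ell_t(S,i)=c-f_t(\mathbf x_t^S)-\frac{r_{ti}-\mathbf r_t^\top\mathbf x_t^S}{1+\mathbf r_t^\top\mathbf x_t^S}.\tag{2}$$

This involves only the returns of assets in $S$. Given an estimate $\hat\ell_t$ of $\ell_t$ and a rate $\eta>0$, the update is

$$w_{t+1}(S,i)=w_t(S,i)\,e^{-\eta\hat\ell_t(S,i)}.\tag{3}$$

Write $\langle\cdot,\cdot\rangle$ for the inner product over pairs, and $\mathbf E_t$ for expectation given the rounds before $t$. Squares of vectors are taken entrywise.

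**Lemma 1.** *The losses (2) lie in $[0,L]$. If $\hat\ell_t\ge0$ and $\mathbf E_t[\hat\ell_t]=\ell_t$ for all $t$, then*

$$\mathbf E[R_T]\le\frac\Lambda\eta+\frac\eta2\sum_{t=1}^T\mathbf E\langle q_t,\hat\ell_t^{\,2}\rangle.\tag{4}$$

The proof is in Appendix B.

### 3.2 Algorithm for full feedback

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Draw $S_t$ from $p_t$, play $\mathbf x_t^{S_t}$, and observe $\mathbf r_t$.
> 2. Apply (3) with $\hat\ell_t=\ell_t$.

**Theorem 2.** *With $\eta=L^{-1}\sqrt{2\Lambda/T}$, Algorithm 1 satisfies $\mathbf E[R_T]\le L\sqrt{2T\Lambda}$. This is at most $2L\sqrt{T\log N}$ if $N>k$, and in particular for every $\mathcal S_k$ with $k<d$.*

See Appendix C for the proof and Appendix A for families with $N\le k$.

**Running time.** We count arithmetic operations, including $\exp$ and $\log$. A round costs $O(kN)$.

### 3.3 Algorithm for bandit feedback

> **Algorithm 2.** For $t=1,\dots,T$:
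> 1. Draw $S_t$ from $p_t$, play $\mathbf x_t^{S_t}$, and observe $(r_{ti})_{i\in S_t}$.
> 2. Apply (3) with $\hat\ell_t(S,i)=\mathbf 1[S_t=S]\,\ell_t(S,i)/p_t^S$.

**Theorem 3 (main theorem).** *For every $\mathcal S$, Algorithm 2 with $\eta=L^{-1}\sqrt{2\Lambda/(TN)}$ satisfies*

$$\mathbf E[R_T]\le L\sqrt{2TN\log\big((k+1)\min\{N,T\}\big)}\le2L\sqrt{TNk\log T}.$$

The proof is in Appendix D.

**Running time.** At most $k+1$ weights change in a round. As in [11], number the supports and sample from a tree of partial sums. In a balanced binary tree with one leaf per support, sampling and updating each follow one path, so a round costs $O(k+\log N)$. An untouched subtree has weight equal to its number of leaves, so nodes can be created on first use. For $\mathcal S_k$, converting a number to a subset takes $\mathrm{poly}(d)$ time, and the total is $T\,\mathrm{poly}(d)$.

## 4 Lower bounds

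In this section $\mathcal S=\mathcal S_k$, so $N=\binom dk$.

### 4.1 Computational hardness

An instance of the NP-complete problem 3DM consists of $d\ge k$ triples, each taking one element from each of three disjoint $k$-element sets. A *matching* is a set of $k$ triples covering all $3k$ elements. Make each triple an asset. In each round, draw an element independently and uniformly. The triples containing it return $1$, and the others return $0$.

**Theorem 4.** *Let $p$ be a polynomial and $\delta>0$. Suppose that a full-feedback algorithm guarantees $R_T\le p(d)T^{1-\delta}$ with probability at least $2/3$. Put $g=1/(24k(k+1)^2)$, and run it on this market for $T\ge\max\{4/g,(p(d)/g)^{1/\delta}\}$ rounds. If a matching exists, then some $S_t$ is a matching with probability at least $1/2$.*

See Appendix E. Two runs therefore decide 3DM with one-sided error at most $1/4$. The formulation with $\mathcal S_{k+1}$ in [11] follows by adding one triple on three new elements.

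**Corollary 5.** *Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no algorithm with this guarantee for all $d$ and $k$ runs in polynomial time.*

### 4.2 Lower bound for full feedback

Let all $r_{ti}$ be independent and uniform on $\{0,1\}$.

**Theorem 6.** *Let $d\ge2k$ and $b=\min\{T,\lfloor\log_2(d/k)\rfloor\}$. On this market every algorithm has $\mathbf E[R_T]\ge\sqrt{Tb}/15$.*

The truncation at $T$, implicit in [11], is necessary because $R_T\le T\log2$. The proof is in Appendix F.

### 4.3 Lower bound for bandit feedback

Draw a hidden set $H\in\mathcal S_k$ uniformly, and put $\epsilon=\frac14\min\{1,\sqrt{N/T}\}$. Given $H$, let $\mathbf r_t=\mathbf 1-\mathbf z_t$, where the $\mathbf z_t\in\{-1,1\}^d$ are independent with mass function $2^{-d}(1-\epsilon\prod_{i\in H}z_i)$.

**Theorem 7.** *Let $d>k$ and $\gamma=(k-1)!/(2k)^k$. On this market every bandit algorithm has*

$$\mathbf E[R_T]\ge\frac\gamma{16}\min\{T,\sqrt{TN}\}\ge\frac1{16}\min\left\{\frac T{9^k},\sqrt{T\Big(\frac d{81k}\Big)^k}\right\}.$$

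The proof is in Appendix G.

# Appendix

## A A note on the original statements

**Remark 1.** Theorem 3 of [11] also has an untuned form, their inequality (8), with parameters $\eta,\gamma,\beta$. No tuning makes it better than ours by more than a constant factor. If $\beta\le T$, the AM–GM inequality shows that its right side is $\Omega(\sqrt{TN\log N}+\sqrt{TNk})=\Omega(\sqrt{TN\Lambda})$. If $\beta>T$, it exceeds $T/2$, while every algorithm has $R_T\le LT$.

**Remark 2.** The full-feedback bound in [11] is $O(\sqrt{T\log N}+k\log T+\log N)$. Our Theorem 2 implies it when $N>k$. The case $N\le k$ includes logarithmic regret for unconstrained portfolios, which we do not claim for Algorithm 1. The classical argument of [6, 3] recovers the regret bound in that case, though not the running time of [11].

Let $\mathbf x_t^S$ be the mean of $\mathbf x\in\Delta^S$ under the density proportional to $\prod_{j<t}(1+\mathbf r_j^\top\mathbf x)$. The wealth of this sequence telescopes to the average wealth of the constant portfolios in $\Delta^S$. The set $(T\mathbf x^*+\Delta^{S^*})/(T+1)$ has relative volume at least $(T+1)^{-k}$, and each of its points earns at least a fraction $(T/(T+1))^T\ge1/e$ of the optimal wealth. Now select $S_t$ by exponential weights with a uniform start and losses $\log(1+C_2)-f_t(\mathbf x_t^S)\in[0,L]$. Inequality (6) below, with $\eta$ optimized, gives $\mathbf E[R_T]\le L\sqrt{2T\log N}+k\log(T+1)+1$.

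## B Proof of Lemma 1

*Range.* Put $m=1+C_1$ and $M=1+C_2$. Both $a=1+\mathbf r_t^\top\mathbf x_t^S$ and $b=1+r_{ti}$ lie in $[m,M]$. Since the logarithm lies below its tangents,

$$c-L=\log m\le\log b\le\log a+\frac{b-a}a\le\log m+\frac{a-m}m+\frac{M-a}m=c.$$

As $\log a+(b-a)/a=c-\ell_t(S,i)$, we get $0\le\ell_t(S,i)\le L$.

*Tangent.* By (2) and concavity, every $\mathbf x\in\Delta^S$ satisfies

$$f_t(\mathbf x)\le c-\sum_{i\in S\cup\{0\}}x_i\,\ell_t(S,i),$$

with equality at $\mathbf x=\mathbf x_t^S$. The equality and (1) give $\mathbf E_t[f_t(\mathbf x_t)]=c-\langle q_t,\ell_t\rangle$. Applying the inequality to the nonrandom optimum $(S^*,\mathbf x^*)$, we obtain

$$\mathbf E[R_T]\le\sum_{i\in S^*\cup\{0\}}x_i^*\;\mathbf E\sum_{t=1}^T\big(\langle q_t,\ell_t\rangle-\ell_t(S^*,i)\big).\tag{5}$$

*Potential.* From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\log u\le u-1$,

$$\log\frac{W_{t+1}}{W_t}=\log\langle q_t,e^{-\eta\hat\ell_t}\rangle\le-\eta\langle q_t,\hat\ell_t\rangle+\frac{\eta^2}2\langle q_t,\hat\ell_t^{\,2}\rangle.$$

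Every pair $v$ satisfies $W_{T+1}/W_1\ge q_1(v)\exp(-\eta\sum_t\hat\ell_t(v))$. Summing over $t$ therefore yields

$$\sum_{t=1}^T\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(v)\big)\le\frac1\eta\log\frac1{q_1(v)}+\frac\eta2\sum_{t=1}^T\langle q_t,\hat\ell_t^{\,2}\rangle.\tag{6}$$

This holds on every sample path, so the dependence of $\ell_t$ on $q_t$ is harmless. Because $q_t$ is determined by the past and $\mathbf E_t[\hat\ell_t]=\ell_t$, taking expectations removes the hats on the left. Also $\log(1/q_1(v))\le\Lambda$. Substituting into (5) with $v=(S^*,i)$ and using $\sum_ix_i^*=1$ proves (4). ∎

## C Proof of Theorem 2

Here $\langle q_t,\hat\ell_t^{\,2}\rangle\le L^2$, so (4) gives $\mathbf E[R_T]\le\Lambda/\eta+\eta L^2T/2=L\sqrt{2T\Lambda}$. If $N>k$, then $\Lambda\le2\log N$. ∎

## D Proof of Theorem 3

The estimate is nonnegative and unbiased, and (1) gives

$$\mathbf E_t\langle q_t,\hat\ell_t^{\,2}\rangle=\sum_{S,i}\frac{q_t(S,i)}{p_t^S}\,\ell_t(S,i)^2=\sum_S\sum_ix_{ti}^S\,\ell_t(S,i)^2\le NL^2.$$

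By (4), $\mathbf E[R_T]\le\Lambda/\eta+\eta L^2TN/2=L\sqrt{2TN\Lambda}$. This is the first claimed inequality when $N\le T$. When $N>T$, that inequality follows from $R_T\le T\log(1+L)\le L\sqrt{TN}$. The second follows from $(k+1)T\le2^kT\le T^{2k}$. ∎

## E Proof of Theorem 4

Let $u_t=(1+\mathbf r_t^\top\mathbf x_t)/(1+1/k)$. The uniform portfolio on a matching returns exactly $1/k$ in every round, so $\prod_tu_t\ge e^{-R_T}$.

Condition on the past and on $(S_t,\mathbf x_t)$. Every asset has mean return $1/k$, so $u_t$ has mean at most $1$. If $S_t$ is not a matching, it misses an element. That element is drawn with probability $1/(3k)$, and then $1-\sqrt{u_t}\ge(1-u_t)/2=1/(2k+2)$. The identity $2\sqrt u=1+u-(1-\sqrt u)^2$ shows that, for such $S_t$, the mean of $\sqrt{u_t}$ is at most $1-g$.

Let $F$ be the event that no $S_t$ is a matching. Successive conditioning gives $\mathbf E[\mathbf 1_F\prod_t\sqrt{u_t}]\le e^{-gT}$. By Markov's inequality,

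$$\Pr[F\text{ and }R_T\le gT]\le e^{-gT/2}\le e^{-2}.$$

Since $p(d)T^{1-\delta}\le gT$, we conclude that $\Pr[F]\le1/3+e^{-2}<1/2$. ∎

## F Proof of Theorem 6

We use the following symmetry fact here and in Appendix G. If the returns on $S$ are nonnegative and exchangeable, then weight $1/k$ on each asset maximizes the expected log-growth over $\Delta^S$. Indeed, investing the cash cannot hurt, and by concavity neither can averaging over permutations of $S$.

Let $\phi(\theta)=\mathbf E\log(1+X/k)$ for $X\sim\mathrm{Bin}(k,\theta)$. By the symmetry fact, the learner's expected log-wealth is at most $T\phi(1/2)$.

Form $k$ disjoint groups of $2^b$ assets. From each, select the asset with the largest total return, breaking ties by index, and call its expected total $\theta T$. Note that $\theta\ge1/2$. The selection is invariant under permutations of the rounds, and the groups are independent. In any one round, the $k$ selected returns are thus independent Bernoulli$(\theta)$ variables. Comparing with the uniform portfolio on these assets gives

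$$\mathbf E[R_T]\ge T\big(\phi(\theta)-\phi(1/2)\big)\ge\tfrac12(\theta T-T/2).\tag{7}$$

The last step couples the binomials monotonically and uses that $\log(1+y)$ has slope at least $1/2$ on $[0,1]$.

It remains to bound an expected maximum of binomials. Sharp estimates are in [13], but the familiar device of halving the candidates in successive epochs suffices. Put $n=\lfloor T/b\rfloor\ge T/(2b)$, and let $\mu_j$ be the expected largest total among $2^j$ assets over $jn$ rounds, with $\mu_0=0$. Given $2^{j+1}$ assets, take the leader of each half after $jn$ rounds and keep the one that earns more in the next $n$ rounds, favoring the first half in a tie. Which half wins is independent of the first $jn$ rounds. Hence

$$\mu_{j+1}\ge\mu_j+\mathbf E\max\{Z,Z'\}=\mu_j+\frac n2+\frac{\mathbf E|Y|}4,$$

where $Z,Z'$ are independent $\mathrm{Bin}(n,1/2)$ variables and $Y=2(Z-Z')$ is a sum of $2n$ independent signs. Hölder's inequality gives $\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}/(\mathbf EY^4)^{1/2}\ge\sqrt{2n/3}$. Therefore $\theta T\ge\mu_b+(T-bn)/2\ge T/2+b\sqrt n/5$, and (7) is at least $\sqrt{Tb}/15$. ∎

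## G Proof of Theorem 7

Let $P_H$ be the law of the play given $H$, and $P_0$ its law when the $\mathbf z_t$ are uniform. Denote the expectations by $\mathbf E_H$ and $\mathbf E_0$, and let $n_H$ count the rounds with $S_t=H$.

The returns are exchangeable on $H$ and uniform on every other $k$-element set. By the symmetry fact, the uniform portfolio is optimal on each support. Put $h(\mathbf z)=\log(2-\bar z)$, where $\bar z=\frac1k\sum_{i\in H}z_i$. The advantage of $H$ over any other support is

$$-\epsilon\,\mathbf E_0\Big[h(\mathbf z)\prod_{i\in H}z_i\Big]=-\frac\epsilon{2^k}\int_{[-1,1]^k}\partial_1\cdots\partial_kh\,d\mathbf z=\frac{\epsilon(k-1)!}{k^k}\cdot\frac1{2^k}\int_{[-1,1]^k}\frac{d\mathbf z}{(2-\bar z)^k}\ge\epsilon\gamma.$$

Here we applied the fundamental theorem of calculus in each coordinate of $H$, and then Jensen's inequality. It follows that $\mathbf E_H[R_T]\ge\epsilon\gamma(T-\mathbf E_Hn_H)$.

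Only rounds with $S_t=H$ distinguish $P_H$ from $P_0$. The chain rule for relative entropy [7] gives

$$\mathrm{KL}(P_0\|P_H)=-\tfrac12\log(1-\epsilon^2)\,\mathbf E_0n_H\le\epsilon^2\,\mathbf E_0n_H.$$

Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$, so $\mathbf E_Hn_H\le\mathbf E_0n_H+T\epsilon\sqrt{\mathbf E_0n_H/2}$. Average over $H$, using $\sum_Hn_H=T$, concavity of the square root, and $N\ge2$:

$$\frac1N\sum_H\mathbf E_Hn_H\le\frac TN+T\epsilon\sqrt{\frac T{2N}}\le\frac{3T}4.$$

Thus $\mathbf E[R_T]\ge\epsilon\gamma T/4$, which is the first inequality. The second follows from $N\ge(d/k)^k$ and $\gamma\ge1/(k(2e)^k)\ge9^{-k}$. ∎
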